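# Universal Off-Policy Evaluation at Any Horizon: Confidence Bands of Optimal Area

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence band for the return distribution of an undeployed policy bounds all parameters of that distribution at once. Existing model-free bands weight each episode by one importance ratio, and can need a number of episodes exponential in the horizon. We construct a band that stops the ratio once the partial return has crossed the threshold of interest. It has finite-sample coverage for finite and infinite horizons, with no overlap condition and no tuning. For every evaluation policy, behavior policy, observation process, horizon, and sample size, its expected area is minimax optimal over reward processes, up to a universal constant. With discount factor $\gamma$ and per-step second moment $c$, the optimal area is of order $n^{-1/2}$ if $c\gamma<1$, of order $n^{-1/2}\log n$ if $c\gamma=1$, and of order $(\log n/n)^{\log(1/\gamma)/\log(c/\gamma)}$ if $c\gamma>1$. Every band that uses one ratio per episode is polynomially worse, even with the best truncation of the horizon.

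## 1 Introduction

Before a new policy is deployed, one would like to know how variable its returns will be and how bad its worst outcomes are, as well as how it does on average. The universal off-policy estimator (UnO) of Chandak et al. [1] answers these questions together. Its central result [1, Theorem 2] is a band that contains the cumulative distribution function (CDF) of returns with probability $1-\delta$, even under partial observability. Bounds on parameters are read off from the band.

The quality of these bounds is governed by the *area* of the band, which is also the quantity that [1] minimizes when tuning it. The coverage theorem does not bound this area. It also requires a finite horizon, and the variance of the underlying estimator can grow exponentially with that horizon.

We therefore ask: *How small can a band with guaranteed coverage be, and must its area deteriorate as episodes get longer?*

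**Prior Work:** Let $V$ be the second moment of the full-episode importance ratio. Huang et al. [2, 3] obtain bands of width $O(\sqrt{V/n})$, plus a term involving the largest ratio. They also show that $\sqrt{V/n}$ is the minimax rate in the supremum norm for large $n$. Later bands need no known bound on the ratios, and allow optional stopping, adaptive logging, or non-stationarity [4, 5, 6]. Applied to episodes, all of these importance-sampling bands use the full-episode ratio. Typically $V$ is exponential in the horizon, and at infinite horizon the ratio can vanish almost surely. Appendix A discusses further work and the origins of our tools.

**Contributions:** We strengthen [1, Theorem 2] in two ways.

**A.** We give a band that **(A.1)** has guaranteed coverage at any horizon, without a support assumption, and **(A.2)** has expected area at most $8\Psi$ for an explicit quantity $\Psi$. We prove that **(A.3)** every valid band has worst-case expected area at least $\Psi/C$, for a universal constant $C$. This holds separately for each pair of policies and each observation process, with no moment condition and no minimum sample size.

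**B.** For discounted returns, we **(B.1)** derive horizon-free rates that are sharp including their logarithmic factors, and **(B.2)** show that no band using one ratio per episode attains them.

**Limitations:** **(1)** The behavior probabilities must be known, and the episodes must be independent and come from one environment. **(2)** Our criterion is area. The maximum width cannot be horizon-free in general [3], and an interval designed for one parameter may be shorter than the interval derived from a band. **(3)** The lower bound concerns a single behavior policy and uses real-valued rewards and an unrestricted hidden state. Its constant is large and not optimized. **(4)** We report no experiments.

**Notation:** An episode consists of observations $O_t$, actions $A_t$ from a countable set, and rewards $R_t\in[0,1]$, for $0\le t\le T\le\infty$. The hidden state is arbitrary, so observations and rewards may depend on the whole past. We normalize the return to $[0,1]$:
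$$G=\sum_t b_tR_t,\qquad b_t=\frac{\gamma^t}{\sum_{s=0}^T\gamma^s},\qquad w_t=\sum_{s\ge t}b_s .$$
Here $\gamma\in(0,1]$, with $\gamma<1$ if $T=\infty$. Let $F_\pi$ be the CDF of $G$ under the evaluation policy $\pi$. For a behavior policy $\beta$, put
$$\rho_t=\frac{\prod_{s<t}\pi(A_s|O_s)}{\prod_{s<t}\beta(A_s|O_s)}\in[0,\infty],\qquad 0/0=0 .$$
A band is a pair $(F_-,F_+)$ of functions, jointly measurable in the data and the argument. Its area is
$$\mathscr A=\int_0^1\big(F_+(\nu)-F_-(\nu)\big)_+\,d\nu .$$
We write $|U|$ for the length of $U\subseteq\mathbb R$, and take $\delta\in(0,1/4]$ throughout.

**Assumption 1.** The data $\mathcal D$ consist of $n$ independent episodes. Episode $i$ is generated by a policy $\beta_i$, and the probabilities of its actions are recorded.

## 2 Idea Summary

Rewards are nonnegative. Once the partial return exceeds $\nu$, later actions cannot undo the event $G>\nu$, so they need not be reweighted. A late crossing still carries a long product of ratios. However, late rewards can move the partial return only a little, so long products affect only a short interval of thresholds.

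To obtain simultaneous coverage, we fill the crossed intervals from the inside with cells from finer and finer grids. Each refinement adds a *nonnegative* random variable. A lower confidence bound for the mean of such a variable needs no assumption on its tail. The band is a sum of these bounds, and only the small amounts added at fine resolution pay for a large union bound.

## 3 The Stopped Off-Policy Estimator

For $m\ge0$, define a checkpoint, the partial return at that checkpoint, and the corresponding ratio:
$$t_m=\min\{t:w_t\le2^{-m}\},\qquad Y_m=\sum_{t<t_m}b_tR_t,\qquad W_m=\rho_{t_m}.$$
Then $Y_0=0$ and $0\le G-Y_m\le2^{-m}$. The intervals $I_m=[Y_{m-1},Y_m)$, $m\ge1$, partition $[0,G)$ and satisfy $|I_m|\le2^{1-m}$. Hence
$$1-F_\pi(\nu)=\sum_{m\ge1}\Pr\nolimits_\pi(\nu\in I_m),\qquad \nu\in[0,1).\tag{1}$$
The environment's factors cancel in the likelihood ratio of the first $t_m$ steps. So, for any nonnegative function $f$ of these steps,
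$$\mathbb E_\beta[W_mf]=\mathbb E_\pi\big[f\,\mathbf 1\{W_m<\infty\}\big].\tag{2}$$
This suggests the estimator
$$\hat F_n(\nu)=1-\frac1n\sum_{i=1}^n\sum_{m\ge1}W_{i,m}\mathbf 1\{\nu\in I_{i,m}\},\qquad \nu\in[0,1).\tag{3}$$

**Remark 1.** If $\beta$ supports $\pi$, then (3) is unbiased by (1) and (2). Since the $I_m$ are disjoint, its integrated variance is at most $n^{-1}\sum_m2^{1-m}\mathbb E_\beta[W_m^2]$. This can be finite even when the laws of complete episodes under $\pi$ and $\beta$ are mutually singular.

## 4 High-Confidence Bounds of Optimal Area

We group the checkpoints into stages $k\ge0$:
$$\ell=\lceil\log_2(1/\delta)\rceil,\qquad \ell_k=2^k\ell,\qquad \ell_{-1}=0,\qquad B_k=\{\ell_{k-1}+1,\dots,\ell_k\}.$$
Let $\mathcal J_k$ be the partition of $[0,1)$ into $4^{\ell_k}$ equal cells of the form $[x,y)$, and let $J_k(\nu)$ be the cell containing $\nu$.

For $m\le\ell_k$, let $I_m^k$ be the union of the cells of $\mathcal J_k$ contained in $I_m$. For $m>\ell_k$, let $I_m^k$ be empty. These sets increase with $k$, and stage $k$ adds $D_m^k=I_m^k\setminus I_m^{k-1}$. For $J\in\mathcal J_k$, define
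$$Z_{i,J}=\sum_mW_{i,m}\mathbf 1\{J\subseteq D_{i,m}^k\},\qquad
\mathtt{CI}_-(J)=\sup_{\lambda>0}\frac{\sum_i\log(1+\lambda Z_{i,J})-\ell_k\log16}{n\lambda}.\tag{4}$$
Letting $\lambda\to\infty$ shows that $\mathtt{CI}_-(J)\ge0$.

Put $L(\nu)=\sum_k\mathtt{CI}_-(J_k(\nu))$, and let $L'$ be the same function computed from the rewards $1-R_t$. Our band is
$$F_+(\nu)=1-L(\nu)\quad(0\le\nu<1),\qquad F_-(\nu)=L'(1-\nu)\quad(0<\nu<1).\tag{5}$$
We set $F_-(0)=0$. Both functions equal $0$ for $\nu<0$ and $1$ for $\nu\ge1$.

**Theorem 1.** *Under Assumption 1, for any $T\le\infty$, the band (5) satisfies*
$$\Pr\big(F_-(\nu)\le F_\pi(\nu)\le F_+(\nu)\ \text{ for all }\nu\in\mathbb R\big)\ge1-\delta .$$

To describe its area, let $u(x)=x/(1+x)$, with $u(\infty)=1$, and define
$$q_m(\lambda)=\mathbb E_\pi[u(\lambda W_m)],\qquad g_k(\lambda)=\sum_{m\in B_k}2^{-m}q_m(\lambda),$$
$$\Psi(n,\delta)=\sum_{k\ge0}\ \inf_{\lambda>0}\Big\{g_k(\lambda)+\frac{\ell_k}{n\lambda}\Big\}.\tag{6}$$
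The number $q_m(\lambda)$ is a smoothed probability, under $\pi$, that $W_m$ exceeds $1/\lambda$. If there are several behavior policies, it is averaged over $\beta_1,\dots,\beta_n$.

**Theorem 2.** *Under Assumption 1, the band (5) satisfies $\mathbb E[\mathscr A]\le8\,\Psi(n,\delta)$.*

We now show that this bound cannot be improved beyond a constant. Fix $\pi$, $\beta$, $\gamma$, $T$, and the conditional law of each observation given the earlier observations and actions. Let $\mathcal M$ contain all environments with these observation laws and rewards in $[0,1]$. They all have the same $\Psi$. Call a band *valid* if it has coverage at least $1-\delta$ throughout $\mathcal M$. It may be randomized and may use all the objects just fixed.

**Theorem 3.** *There is a universal constant $C$ such that, for every such class $\mathcal M$, every $n\ge1$, and every $\delta\le1/4$, any valid band based on $n$ independent episodes from $\beta$ satisfies*
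$$\sup_{\mathcal M}\mathbb E[\mathscr A]\ge\Psi(n,\delta)/C .$$

Thus $\Psi$ is the minimax area up to universal constants, and (5) attains it without knowing the law of the ratios.

**Remark 2.** As in [1, Theorem 3], minimizing and maximizing a parameter $\psi$ over the CDFs in the band gives intervals that hold simultaneously for all $\psi$. If $|\psi(F)-\psi(F')|\le C_\psi\int|F-F'|$, the expected length is at most $8C_\psi\Psi$. One can take $C_\psi=1$ for the mean, $2$ for the variance, and $1/\alpha$ for conditional value at risk at level $\alpha$.

**Remark 3.** If $T<\infty$, $\beta$ supports $\pi$, and $\mathbb E_\beta[\rho_{T+1}^2]=V$, then $q_m(\lambda)\le\lambda V$. Therefore
$$\Psi\le2\sum_k\sqrt{V\ell_k2^{-\ell_{k-1}}/n}\le5\sqrt{V\ell/n}.$$
This recovers the order of area implied by [2, 3], without the term involving the largest ratio. For an arbitrary fixed $\beta$, dominated convergence gives $\Psi\to\sum_m2^{-m}\Pr_\pi(W_m=\infty)$ as $n\to\infty$. So the area tends to zero whenever $\beta$ supports $\pi$.

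**Remark 4.** It suffices to compute the stages up to the first $K$ with $\ell_K\ge\log_2n$. Coverage is preserved because the omitted terms are nonnegative. The bound in Theorem 2 grows by at most $4/n$, because
$$\sum_m|I_m\setminus I_m^K|\le2^{-\ell_K}+2\ell_K4^{-\ell_K}\le2/n.$$
The envelopes then have $O(n\log(n/\delta))$ steps. For $\gamma<1$, they use only the first $O(\log(n/\delta)/(1-\gamma))$ steps of each episode.

## 5 Discounting, Overlap, and Long Horizons

**Assumption 2.** We have $\gamma<1$, and for some possibly unknown $c>1$, $\sum_a\pi(a|o)^2/\beta_i(a|o)\le c$ for all $o$ and $i$.

Write $r=\log c/\log(1/\gamma)$. The assumption holds with equality in the following *two-action example*: there is one observation, $\pi$ always takes the first action, and $\beta$ takes it with probability $1/c$. In this section, implied constants depend only on $c$, $\gamma$, and $\delta$.

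**Theorem 4.** *Under Assumptions 1 and 2, uniformly over $T\le\infty$, the expected area of (5) is at most of order*
$$\begin{cases}n^{-1/2}&\text{if }c\gamma<1,\\ n^{-1/2}\log n&\text{if }c\gamma=1,\\ (\log n/n)^{1/(1+r)}&\text{if }c\gamma>1.\end{cases}$$
*In the two-action example with $T=\infty$, every valid band has worst-case expected area at least of the same order.*

Call a band *single-ratio* if it sees each episode only through the pair $(\rho_t,\sum_{s<t}b_sR_s)$. Here $t\in\{1,2,\dots,\infty\}$ is nonrandom and may depend on $n$. This class includes the importance-sampling bands of [1–6], their self-normalized or clipped variants, and versions that truncate the episodes.

**Theorem 5.** *In the two-action example, every valid single-ratio band satisfies*
$$\sup_{\mathcal M}\mathbb E[\mathscr A]\gtrsim\begin{cases}\min\{1,\sqrt{c^{T+1}/n}\}&\text{if }t=T+1,\\ n^{-1/(2+r)}&\text{if }T=\infty,\text{ for any choice of }t.\end{cases}$$

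The number of episodes needed for a small expected area $\epsilon$ is therefore as follows.

| Band | Episodes |
|---|---|
| Full-episode ratio | at least of order $c^{T+1}\epsilon^{-2}$ |
| Single ratio, best truncation, $T=\infty$ | at least of order $\epsilon^{-(2+r)}$ |
| Band (5), any $T$ | at most $\epsilon^{-\max\{2,\,1+r\}}$, times logarithms if $r\ge1$ |

## 6 Conclusion

The minimax area of an off-policy confidence band is given, up to universal constants, by (6). It depends on the importance ratios accumulated each time the undetermined part of the return is halved. One tuning-free band attains it, and under discounting and per-step overlap its rate does not depend on the horizon. Sharp constants, and a matching lower bound for several different behavior policies, remain open.

## A Extended Discussion on Related Work

The point estimator (3) is per-decision importance sampling [7] applied to the increments of an indicator. Apart from the checkpoints, it is also the doubly robust recursion of [3] with a model that predicts zero future reward. We do not claim it as new, but we know of no horizon-free band derived from it. Telescoping over accuracies, and refining a sample only near the threshold, are established ideas in multilevel Monte Carlo [8, 9].

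For the mean, the competition between discounting and growing ratios is studied in [10]. Hu and Wager [11] obtain polynomial minimax rates for the long-run mean in mixing, partially observed environments. Fixing the policies and taking the worst case over rewards follows the bandit analyses of [12, 13].

The logarithmic transform in (4) appears in betting bounds and logarithmic smoothing [4, 14]. The fact that $\lambda$ can be optimized without a penalty is due to Ming et al. [15]. Reflecting the rewards to get the second envelope is standard [4], and dyadic grids of thresholds are used in [5]. The doubly exponential grid sizes come from generic chaining [16]. Part 3 of the proof of Theorem 3 adapts the weighted second-moment method for percolation on trees [17].

## B Proofs for Theoretical Results

We use the following result, and reproduce its short proof for completeness.

**Lemma 1** ([15, Theorem 3.3]). *If $E_1,\dots,E_n$ are independent and nonnegative with means at most one, then for all $x>0$,*
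$$\Pr\Big(\sup_{\theta\in[0,1]}\prod_i(1-\theta+\theta E_i)\ge x\Big)\le1/x .$$

*Proof.* Let $e_j$ be the average of $\prod_{i\in S}E_i$ over sets $S$ of size $j$. The product equals $\sum_j\binom nj\theta^j(1-\theta)^{n-j}e_j$, which is at most $\max_je_j$. Let $\tau$ be the first $j$ with $e_j\ge x$.

The difference $e_{j+1}-e_j$ is an average of terms $(E_i-1)\prod_{i'\in S}E_{i'}$ with $i\notin S$. The indicator $\mathbf 1\{\tau>j\}$ is nonincreasing in $E_i$, so given the other variables its covariance with $E_i$ is nonpositive. Hence $\mathbb E[(e_{j+1}-e_j)\mathbf 1\{\tau>j\}]\le0$. Summing over $j$ gives $x\Pr(\tau\le n)\le\mathbb E[e_{\tau\wedge n}]\le1$. ∎

### Proof of Theorem 1

For $J\in\mathcal J_k$, let $\mu_J=\sum_m\Pr_\pi(J\subseteq D_m^k)$. The set $D_m^k$ is determined by the first $t_m$ steps, so (2) gives $\mathbb E[Z_{i,J}]\le\mu_J$.

For fixed $m$, the sets $D_m^k$ are disjoint, and their union lies between $(Y_{m-1},Y_m)$ and $I_m$. By (1),
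$$\sum_k\mu_{J_k(\nu)}\le1-F_\pi(\nu).\tag{7}$$
Equality holds outside the countable set of atoms of the variables $Y_m$ under $\pi$.

If $\mu_J=0$, then $\mathtt{CI}_-(J)=0$ almost surely. If $\mu_J>0$ and $\mathtt{CI}_-(J)>\mu_J$, then some $\lambda$ satisfies
$$\prod_i(1+\lambda Z_{i,J})>16^{\ell_k}e^{n\lambda\mu_J}\ge16^{\ell_k}(1+\lambda\mu_J)^n .$$
Lemma 1, with $E_i=Z_{i,J}/\mu_J$ and $\theta=u(\lambda\mu_J)$, bounds the probability of this event by $16^{-\ell_k}$. Over all cells and both envelopes, the total failure probability is at most
$$2\sum_k4^{-\ell_k}\le\frac{2\delta^2}{1-\delta^2}\le\delta .$$
Outside the failure event, (7) gives $L\le1-F_\pi$ on $[0,1)$. For the reflected rewards it gives $L'(1-\nu)\le\Pr_\pi(G<\nu)\le F_\pi(\nu)$. ∎

### Proof of Theorem 2

We write the proof for one behavior policy. For several, every expectation involving $W_m$ is averaged over $i$.

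**Part 1 (Monotonicity).** By (2), $1-q_m(\lambda)=\mathbb E_\beta[W_m/(1+\lambda W_m)]$. Under $\beta$, the sequence $(W_m)$ is a supermartingale, and $x/(1+\lambda x)$ is increasing and concave. By Jensen's inequality, $q_m(\lambda)$ is nondecreasing in $m$.

**Part 2 (One cell).** Fix $J\in\mathcal J_k$ and $\lambda>0$, and let $L_J$ be the fraction in (4). At most one term of $Z_{i,J}$ is nonzero. Using $\log(1+x)\ge u(x)$ and then (2),
$$\frac1\lambda\mathbb E\log(1+\lambda Z_{i,J})\ge\sum_m\mathbb E_\beta\Big[\frac{W_m\mathbf 1\{J\subseteq D_m^k\}}{1+\lambda W_m}\Big]=\mu_J-\sum_m\mathbb E_\pi\big[\mathbf 1\{J\subseteq D_m^k\}u(\lambda W_m)\big].$$
Independence gives $\mathbb E[e^{n\lambda(L_J-\mu_J)}]\le16^{-\ell_k}$, so $\mathbb E(L_J-\mu_J)_+\le16^{-\ell_k}/(n\lambda)$. Also,
$$(\mu_J-\mathtt{CI}_-(J))_+\le(\mu_J-L_J)+(L_J-\mu_J)_+ .$$
Since $\ell_k\log16+16^{-\ell_k}\le3\ell_k$, we obtain
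$$\mathbb E(\mu_J-\mathtt{CI}_-(J))_+\le\sum_m\mathbb E_\pi\big[\mathbf 1\{J\subseteq D_m^k\}u(\lambda W_m)\big]+\frac{3\ell_k}{n\lambda}.\tag{8}$$

**Part 3 (Summation).** Multiply (8) by $|J|$ and sum over $J\in\mathcal J_k$. The first term on the right becomes $\sum_{m\le\ell_k}\mathbb E_\pi[|D_m^k|\,u(\lambda W_m)]$.

For $m\in B_k$ we have $|D_m^k|\le2^{1-m}$, so these indices contribute at most $2g_k(\lambda)$. For $m\le\ell_{k-1}$, only the two ends of $I_m$ remain to be filled, so $|D_m^k|\le2\cdot4^{-\ell_{k-1}}$. By Part 1, these indices contribute at most
$$2\ell_{k-1}4^{-\ell_{k-1}}q_{\ell_{k-1}+1}(\lambda)\le2^{-\ell_{k-1}}q_{\ell_{k-1}+1}(\lambda)\le2g_k(\lambda).$$
Now optimize $\lambda$ in each stage and sum over $k$. Because (7) is an equality almost everywhere,
$$\mathbb E\int_0^1(F_+-F_\pi)_+\le\sum_k\inf_\lambda\Big\{4g_k(\lambda)+\frac{3\ell_k}{n\lambda}\Big\}\le4\Psi .$$
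Reflection gives the same bound for $(F_\pi-F_-)_+$. Adding the two bounds proves the theorem. ∎

### Proof of Theorem 3

We encode a random number in the rewards, and bias its binary digits by unknown signs placed on a tree. A band of small area fails if the signs agree along one of many paths. We then show that the data cannot rule out all these paths. Parts 1–3 assume $\ell\ge14$, and Part 4 removes this restriction.

**Part 1 (Environments).** The function $\lambda\mapsto n\lambda g_k(\lambda)$ increases continuously from $0$ to $\infty$. Choose $\lambda_k$ with $n\lambda_kg_k(\lambda_k)=\ell_k$, and let $k(m)$ be the stage containing $m$. Then $\Psi\le2\sum_kg_k(\lambda_k)$. So there is a finite set $\Lambda$ of positive integers, all of the same parity, such that
$$\sum_{m\in\Lambda}2^{-m}q_m(\lambda_{k(m)})\ge\Psi/5 .$$
Define
$$\eta_m^0=\tfrac1{32}\,u(\lambda_{k(m)}W_m)\mathbf 1\{m\in\Lambda\},\qquad \eta_m=\eta_m^0\,\mathbf 1\Big\{\sum_{j<m}\eta_j^0<\tfrac1{32}\Big\}.$$
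Then $\sum_m\eta_m\le1/16$. Suppose the partial sums of $\eta^0$ first reach $1/32$ at index $\tau$. The discarded part of $\sum_m2^{-m}\eta_m^0$ is at most $2^{-\tau}/32$, and the retained part is at least that much. So at least half is always retained, and
$$\Delta:=\tfrac{15}{16}\sum_m2^{-m}\mathbb E_\pi[\eta_m]\ge\Psi/342 .\tag{9}$$
By (2), $\mathbb E_\beta[u(\lambda W_j)^2]\le\lambda\mathbb E_\beta[W_ju(\lambda W_j)]\le\lambda q_j(\lambda)$. Therefore
$$n\sum_{j\le m}2^{-j}\mathbb E_\beta[\eta_j^2]\le\frac1{1024}\sum_{k\le k(m)}\ell_k\le\frac{\ell+4m}{1024}.\tag{10}$$

A *node of level $m$* is a dyadic subinterval of $[0,1)$ of length $2^{1-m}$. Let $v_m(x)$ be the node of level $m$ containing $x$. Let $h_m$ equal $+1$ on the left half and $-1$ on the right half of each such node. Assign a sign $\xi_v$ to every node. Only the finitely many signs at levels in $\Lambda$ will matter.

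The environment indexed by $\xi$ generates observations from the prescribed laws. Using independent hidden randomness, it also generates the digits of $X=\sum_m2^{-m}X_m$ in order. The digit $X_m$ is drawn just after action $A_{t_m-1}$, when $\eta_m$ is known. It equals $0$ with probability $(1+\eta_m\xi_v)/2$, where $v$ is the node specified by the earlier digits. The rewards are given by
$$b_tR_t=\sum_mX_m\,\big|(w_{t+1},w_t]\cap(2^{-m-1},2^{-m}]\big| .$$
Digit $m$ appears here only if $w_{t+1}<2^{-m}$. This implies $t\ge t_m-1$, so the digit has already been drawn. Moreover, $R_t\in[0,1]$ and $G=X/2$. This environment therefore belongs to $\mathcal M$.

Given all observations and actions, $X$ has density
$$f_\xi(x)=\prod_m\big(1+\eta_m\xi_{v_m(x)}h_m(x)\big).$$
The product $f_\xi^{(m)}$ of the first $m$ factors lies in $[15/16,16/15]$ and is constant on nodes of level $m+1$. Telescoping and integrating gives
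$$F_\pi(x/2)=x+\sum_m\xi_{v_m(x)}\,\mathbb E_\pi\big[\eta_mf_\xi^{(m-1)}(x)\big]\operatorname{dist}(x,\partial v_m(x)).$$
Put $d(x)=\frac{15}{16}\sum_m\mathbb E_\pi[\eta_m]\operatorname{dist}(x,\partial v_m(x))$. For $\sigma\in\{+1,-1\}$,
$$\xi_{v_m(x)}=\sigma\ \text{ for all }m\in\Lambda\quad\Longrightarrow\quad\sigma\big(F_\pi(x/2)-x\big)\ge d(x).\tag{11}$$
The distance at level $m$ has maximum $2^{-m}$ and integral $2^{-m}/2$. Thus $0\le d\le\Delta$ and $\int d=\Delta/2$, which implies
$$|\{x:d(x)\ge\Delta/4\}|\ge1/3 .\tag{12}$$

**Part 2 (Information along a path).** Add $X$ from each episode, and any random seed used by the band, to the data. Let $P_\xi$ be the density of these data with respect to a common dominating measure.

Suppose $\xi$ and $\xi'$ differ only at nodes among $v_1(x),\dots,v_m(x)$. Consider $\int(f_\xi^{(j)})^2/f_{\xi'}^{(j)}$. Passing from $j-1$ to $j$ leaves the contribution of a level-$j$ node unchanged if its two signs agree. If they differ, the contribution is multiplied by $1+4\eta_j^2/(1-\eta_j^2)$. Before this multiplication it is at most $(16/15)^32^{1-j}$. Since $\eta_j\le1/32$,
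$$\int f_\xi^2/f_{\xi'}\le1+10\sum_{j\le m}2^{-j}\eta_j^2 .$$
The law of the observations and actions does not depend on $\xi$. Independence of the episodes and (10) now give
$$\int P_\xi^2/P_{\xi'}\le e^{(\ell+4m)/100}.\tag{13}$$

Give the signs independent uniform priors. The likelihood factorizes over nodes, so the signs remain independent given $\mathcal D$. Write
$$p_v^\sigma=\Pr(\xi_v=\sigma\mid\mathcal D)>0,\qquad \Pi_m^\sigma(x)=\prod_{j\in\Lambda,\ j\le m}\frac1{p^\sigma_{v_j(x)}} .$$
By the parity restriction, this product has $s\le(m+1)/2$ factors. Let $\xi'$ be $\xi$ with the corresponding $s$ signs set to $\sigma$. Bayes' rule gives $\Pi_m^\sigma(x)=2^s\,\mathbb E_\xi[P_\xi]/\mathbb E_\xi[P_{\xi'}]$. Under the marginal law of the data, Cauchy–Schwarz and (13) yield
$$\mathbb E[\Pi_m^\sigma(x)]=2^s\int\frac{(\mathbb E_\xi P_\xi)^2}{\mathbb E_\xi P_{\xi'}}\le2^s\,\mathbb E_\xi\int\frac{P_\xi^2}{P_{\xi'}}\le2^{(m+1)/2}e^{(\ell+4m)/100}.$$
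Consequently, $Q_\sigma:=\sum_{m\ge1}2^{-m}\int_0^1\Pi_m^\sigma(x)\,dx$ satisfies
$$\mathbb E[Q_\sigma]\le\sqrt2\,e^{\ell/100}\sum_{m\ge1}\big(e^{0.04}/\sqrt2\big)^m\le4e^{\ell/100}.\tag{14}$$

**Part 3 (A small band fails too often).** For any valid band, define
$$U_{+}=\{x\in[0,1):F_+(x/2)<x+d(x)\},\qquad U_{-}=\{x\in[0,1):F_-(x/2)>x-d(x)\}.$$
Let $\mathcal E$ be the event $\mathscr A\le\Delta/24$. If $d(x)\ge\Delta/4$ and $x\notin U_+\cup U_-$, the band has width at least $\Delta/2$ at $x/2$. On $\mathcal E$, such $x$ have measure at most $4\mathscr A/\Delta\le1/6$. By (12), on $\mathcal E$ at least one of $U_+,U_-$ has measure at least $1/12$.

Set
$$N_\sigma=\int_{U_\sigma}\prod_{m\in\Lambda}\frac{\mathbf 1\{\xi_{v_m(x)}=\sigma\}}{p^\sigma_{v_m(x)}}\,dx .$$
By (11), the band fails whenever $N_\sigma>0$. Posterior independence gives $\mathbb E[N_\sigma\mid\mathcal D]=|U_\sigma|$.

If the last node shared by $x$ and $y$ has level $m$, the product of the integrands at $x$ and $y$ has posterior mean $\Pi_m^\sigma(x)$. For each $x$, such $y$ have measure $2^{-m}$. Hence $\mathbb E[N_\sigma^2\mid\mathcal D]\le Q_\sigma$, and Cauchy–Schwarz gives $\Pr(N_\sigma>0\mid\mathcal D)\ge|U_\sigma|^2/Q_\sigma$.

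With $Q=Q_++Q_-$, validity therefore implies $\delta\ge\mathbb E[\mathbf 1_{\mathcal E}/(144Q)]$. Using (14), $\delta<2^{1-\ell}$, and $\ell\ge14$,
$$\Pr(\mathcal E)^2\le\mathbb E[Q]\;\mathbb E[\mathbf 1_{\mathcal E}/Q]\le1152\,\delta\,e^{\ell/100}<1/4 .$$
So the prior average of $\mathbb E[\mathscr A]$ is at least $\Delta/48$. By (9), this is at least $\Psi/16416$.

**Part 4 (Larger $\delta$).** Suppose $2\le\ell\le13$, and put $\delta'=2^{-8\ell}$ and $N=577$. Apply the given band to $N$ independent data sets, and take pointwise medians of the upper envelopes and of the lower envelopes.

The resulting band covers $F_\pi$ whenever a majority of the copies do. By Hoeffding's inequality, it fails with probability at most $e^{-N/8}\le2^{-104}\le\delta'$. Its width at each point is at most the largest of the $N$ widths, so its area is at most the sum of the $N$ areas. Parts 1–3 give
$$N\sup_{\mathcal M}\mathbb E[\mathscr A]\ge\Psi(Nn,\delta')/16416 .$$
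Replacing $\delta$ by $\delta'$ in (6) merges stages $0,\dots,3$ into one term that is at least as large as each of them. The later terms are unchanged. Thus $\Psi(n,\delta)\le4\Psi(n,\delta')\le4N\Psi(Nn,\delta')$, which completes the proof. ∎

### Proof of Theorem 4

We have $w_t\le\gamma^t$, with equality when $T=\infty$. Assumption 2 gives $\mathbb E_\pi[W_m]\le c^{t_m}\le c\,2^{rm}$, so $q_m(\lambda)\le c\min\{1,\lambda2^{rm}\}$. In the two-action example with $T=\infty$, we have $W_m=c^{t_m}\ge2^{rm}$ under $\pi$, so $q_m(\lambda)\ge\frac12\min\{1,\lambda2^{rm}\}$.

By Theorems 2 and 3, it suffices to find the order of $\sum_k\phi_k$, where
$$\phi_k=\inf_{\lambda>0}\Big\{\frac{\ell_k}{n\lambda}+\sum_{m\in B_k}\min\{2^{-m},\lambda2^{(r-1)m}\}\Big\}.$$
The three cases of the theorem correspond to $r<1$, $r=1$, and $r>1$. Write $S(B)=\sum_{m\in B}2^{(r-1)m}$.

**Part 1 (Upper bounds).** We always have $\phi_k\le2\sqrt{\ell_kS(B_k)/n}$. For $r<1$, these bounds sum to $O(n^{-1/2})$.

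For $r\ge1$, let $K$ be the first index with $\ell_K\ge\log_2n$. Letting $\lambda\to\infty$ shows that $\sum_{k>K}\phi_k\le1/n$. If $r=1$, then $\phi_k\le2\ell_k/\sqrt n$. If $r>1$, splitting at $2^{-m}=\lambda^{1/r}$ shows that the inner sum is $O(\lambda^{1/r})$, so $\phi_k=O((\ell_k/n)^{1/(1+r)})$. In both cases the bounds for $k\le K$ form a geometric series, and $\ell_K=O(\log n)$ gives the stated rate.

**Part 2 (Lower bounds).** Let $B\subseteq B_k$ have largest element $m^*$. Distinguishing $\lambda2^{rm^*}\ge1$ from $\lambda2^{rm^*}<1$ gives
$$\phi_k\ge\min\big\{2^{-m^*},\,2\sqrt{\ell_kS(B)/n}\big\}.$$
For large $n$, we choose $B$ as follows.

- If $r<1$, take $B=\{1\}$. The bound has order $n^{-1/2}$.
- If $r=1$, take $B=B_k$ with $\frac18\log_2n<\ell_k\le\frac14\log_2n$. Then $S(B)\ge\ell_k/2$, and the bound has order $n^{-1/2}\log n$.
- If $r>1$, take $B=\{m\}$ with $2^{-m}\asymp(\log n/n)^{1/(1+r)}$. Since $\ell_{k(m)}\ge m\gtrsim\log n$, both entries of the minimum are at least of order $2^{-m}$. ∎

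### Proof of Theorem 5

Suppose two environments have CDFs $F$ and $F'$, and the laws of the band's input under them are within total variation $1/4$. In the first environment, a valid band contains both CDFs with probability at least $1-2\delta-1/4\ge1/4$. Hence
$$\sup_{\mathcal M}\mathbb E[\mathscr A]\ge\tfrac14\int|F-F'| .\tag{15}$$

**Part 1 (Cost of a long ratio).** Let $\epsilon=\frac16\min\{1,\,c-1,\,\sqrt{c^t/n}\}$. In both environments, $R_0$ is binary and all later rewards are zero. In the first, $R_0$ is a fair coin. In the second, its mean is $\frac12+\epsilon$ after the first action, and
$$\frac12-\epsilon\,\frac{c^{-1}-c^{-t}}{1-c^{-1}}$$
after the other action.

Given $\rho_t=0$, the reward $R_0$ is fair in both environments. The event $\rho_t>0$ has probability $c^{-t}$. So the Kullback–Leibler divergence of the second input law from the first is at most $4nc^{-t}\epsilon^2$, and Pinsker's inequality bounds the total variation by $\sqrt2/6<1/4$. Finally, $\int|F-F'|=b_0\epsilon\ge(1-\gamma)\epsilon$. By (15), the worst-case expected area is at least of order $\min\{1,\sqrt{c^t/n}\}$. This proves the first claim.

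**Part 2 (Cost of truncation).** Let $T=\infty$. Compare the environment whose rewards are all zero with the one that pays zero before step $t$ and one from step $t$ onward. The band's input has the same law in both, and $\int|F-F'|=\gamma^t$.

Put $x=\gamma^t$, so that $c^t=x^{-r}$. Either $x\ge n^{-1/(2+r)}$ or $\sqrt{x^{-r}/n}\ge n^{-1/(2+r)}$. In the first case (15) gives the second claim, and in the other case Part 1 does. ∎
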